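# FRACTIONAL GROWTH OF PERTURBATION BOUNDS FOR POSITIVE DEFINITE TOEPLITZ LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Chen–Xiang constant $\beta(M)$ measures the sensitivity of a P-matrix linear complementarity problem (LCP). We ask how it grows with the order $n$ for nonsymmetric positive definite banded Toeplitz matrices $M_n$. We assume that the symbol $a$ has zeros on the unit circle, all simple, and satisfies $\operatorname{Re}a\ge c|a|^2$ there. Then $\|M_n^{-1}\|$ has order $n$. When the zeros are $1$ and $e^{\pm2\pi i\alpha}$, we show that $\beta(M_n)$ depends on a ratio $r$ of derivatives of $a$ and on the arithmetic of $\alpha$. For badly approximable $\alpha$, its exact order is $n$, $n^{5/3}$ or $n^{3/2}$ according as $r<1$, $r=1$ or $r>1$. For $r>1$ and every irrational $\alpha$, its upper growth exponent is $2-1/\mu$, where $\mu$ is the irrationality exponent of $\alpha$. The results hold in every $p$-norm and extend to the worst-case condition number of Newton-type methods.

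**Key words.** Perturbation bounds, linear complementarity problems, Toeplitz matrices, Diophantine approximation

**AMS subject classifications.** 90C33, 15B05, 65F35, 11J82

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the problem LCP$(M,q)$ asks for a vector $x$ with
$$x\ge0,\qquad Mx+q\ge0,\qquad x^T(Mx+q)=0.$$
It has exactly one solution $x(M,q)$ for every $q$ precisely when $M$ is a P-matrix, that is, when all principal minors of $M$ are positive [7]. Sharpening a bound based on the constant of Mathias and Pang [9], Chen and Xiang [6] proved
$$\|x(M,q)-x(M,q')\|_p\le\beta_p(M)\|q-q'\|_p,\qquad \beta_p(M)=\max_{d\in[0,1]^n}\|(I-D+DM)^{-1}D\|_p,\tag{1.1}$$
where $D=\operatorname{diag}(d)$. They found that $\beta_p(M)=\|M^{-1}\|_p$ for M-matrices, and for symmetric positive definite matrices when $p=2$. In these cases the LCP is exactly as sensitive as the linear system.

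For a positive definite matrix that is not symmetric, their Theorem 2.11 and Lemma 2.1 below leave the range
$$\|M^{-1}\|_2\le\beta_2(M)\le\Big\|\Big(\frac{M+M^T}2\Big)^{-1}\Big\|_2.\tag{1.2}$$
We ask where the constant lies in this range when $M$ comes from a fixed difference stencil on a growing grid.

Let $a(z)=\sum_{|k|\le w}a_kz^k$ have real coefficients, and let $M_n=(a_{j-i})_{i,j=1}^n$. The following assumption is in force throughout.

**Assumption A.** *There is $c>0$ with $\operatorname{Re}a(z)\ge c|a(z)|^2$ for $|z|=1$. The symbol $a$ has $m\ge1$ zeros $\zeta_0,\dots,\zeta_{m-1}$ on the unit circle, and they are simple.*

Every $M_n$ is then positive definite. The left side of (1.2) has order $n$ by Theorem 3.2. The right side has order $n^2$, since the zeros of $\operatorname{Re}a$ are double [3].

Because $\operatorname{Re}a$ is minimal at each $\zeta_j$, the *velocities* $v_j=\zeta_ja'(\zeta_j)$ are real and nonzero. Our sharpest results concern the case
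$$m=3,\qquad \zeta_0=1,\qquad \zeta_1=\bar\zeta_2=\zeta=e^{2\pi i\alpha},\quad 0<\alpha<\tfrac12,\qquad r:=-2v_0/v_1.\tag{1.3}$$

Write $\langle t\rangle$ for the distance from $t$ to the nearest integer. The irrationality exponent $\mu(\alpha)\in[2,\infty]$ of an irrational $\alpha$ is the supremum of those $\nu$ for which $\langle L\alpha\rangle\le L^{1-\nu}$ has infinitely many positive integer solutions $L$. The number $\alpha$ is badly approximable if $\inf_L L\langle L\alpha\rangle>0$. Quadratic irrationals are badly approximable, almost every $\alpha$ has $\mu(\alpha)=2$, and $\mu$ takes every value in $[2,\infty]$ [4].

Under (1.3) we prove the following for every $1\le p\le\infty$.

- If $r<1$, then $\beta_p(M_n)\asymp n$.
- If $\alpha$ is badly approximable, then
$$\beta_p(M_n)\asymp n^{5/3}\ \text{ for } r=1,\qquad \beta_p(M_n)\asymp n^{3/2}\ \text{ for } r>1.\tag{1.4}$$
- If $r>1$ and $\alpha$ is irrational, then
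$$\limsup_{n\to\infty}\frac{\log\beta_p(M_n)}{\log n}=2-\frac1{\mu(\alpha)}.\tag{1.5}$$
- If $r>1$ and $\alpha$ is rational, then the order is $n$ or $n^2$, and an explicit condition tells which.

One family of seven-diagonal matrices realizes every exponent in $[3/2,2]$ in (1.5); see Example 5.1. For any number of zeros, Theorems 3.2 and 4.5 give conditions for linear and for superlinear growth.

Earlier work treats the two subjects separately. Condition numbers of Toeplitz linear systems are studied in [1, 3], and an iterative method for the positive definite Toeplitz LCP is given in [11]. For constants closely related to $\beta_p$, Zamani and Hladík [12] and Dussault and Gilbert [8] show that the maximum over the cube is attained at a vertex. We know of no earlier determination of the growth of $\beta_p(M_n)$ strictly inside the range (1.2). Small denominators are familiar for indefinite symbols such as $z+z^{-1}-2\cos2\pi\alpha$. Here they are absent from the linear system and appear only through complementarity.

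The proofs rest on a wave picture. Each zero $\zeta_j$ carries a wave with velocity $v_j$, and each index at which $x$ is constrained to vanish scatters these waves. Many weak scatterers in suitable positions form a mirror with little loss, and two mirrors trap an approximate null vector. The arithmetic of $\alpha$ determines how often suitable positions occur. Explaining instability by group velocities and trapped waves is due to Trefethen [10], and our periodic construction resembles the Bragg mirror of optics.

From now on $p$ is fixed, and we write $\beta$ and $\|\cdot\|$ for $\beta_p$ and $\|\cdot\|_p$. The Euclidean norm on $\mathbb C^m$ is $|\cdot|$. Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $a$, $p$ and any fixed exponents. Intervals consist of integers. If $1$ is a zero of $a$, it is labelled $\zeta_0$.

## 2. A state equation for the Toeplitz LCP

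We begin with the version of the vertex property [8, 12] that we need.

**Lemma 2.1.** *If $M$ is a P-matrix, then $\beta(M)=\max_S\|M_{SS}^{-1}\|$, where $S$ ranges over the nonempty index sets. No smaller constant is valid in (1.1).*

*Proof.* Put $J=I-D+DM$. By Cramer's rule, $\det J$ and the entries of $(\det J)J^{-1}D$ are determinants whose $i$th row is an affine function of $d_i$ alone. Each is therefore the average of its values at the vertices of the cube, with weights $\prod_{i\in S}d_i\prod_{i\notin S}(1-d_i)$.

At the vertex belonging to $S$, we have $\det J=\det M_{SS}>0$, and $J^{-1}D$ is $M_{SS}^{-1}$ bordered by zeros. Thus $J^{-1}D$ is always a convex combination of these bordered matrices, which proves the formula. Finally, each $S$ is the support of $x(M,q)$ for a nonempty open set of $q$, and there $x_S=-M_{SS}^{-1}q_S$. □

For a real sequence $x$ on $\mathbb Z$, put $(Ax)(t)=\sum_ka_kx(t+k)$. By Lemma 2.1, $\beta(M_n)$ is nondecreasing in $n$, and
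$$\|x\|\le\beta(M_n)\,\|(Ax)|_S\|\tag{2.1}$$
whenever $S$ lies in an interval of $n$ integers and $x$ vanishes off $S$. Assumption A and Parseval's identity give
$$x^TAx\ge c\|Ax\|_2^2\quad\text{for finitely supported }x.\tag{2.2}$$

Let $V$ be the real $m$-dimensional space of vectors $\xi\in\mathbb C^m$ such that $\xi_k=\bar\xi_j$ whenever $\zeta_k=\bar\zeta_j$. Define
$$\Sigma(\xi)=\sum_j\xi_j,\qquad Q(\xi)=\sum_jv_j|\xi_j|^2,\qquad \Pi=\{\xi\in V:\Sigma(\xi)=0\},\qquad \Gamma=\sum_j\frac1{v_j}.$$
The map $Z=\operatorname{diag}(\zeta_j)$ is an isometry of $V$ that preserves $Q$. A real *input* $y$ drives a *state* $\xi(t)\in V$ by
$$\xi_j(t)=\zeta_j\xi_j(t-1)+y(t)/v_j.\tag{2.3}$$

By the choice of $v_j$, the rational function
$$\rho(z)=\frac1{a(z)}-\sum_j\frac1{v_j(1-\zeta_j/z)}$$
has no pole on the unit circle. Its Laurent coefficients there are real and satisfy $|\rho_k|\le Ce^{-c|k|}$. Hence $(Ry)(t)=\sum_k\rho_ky(t+k)$ defines an operator that is bounded in every $p$-norm.

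**Lemma 2.2.** *Let $y$ be finitely supported, and let $\xi$ solve (2.3) with $\xi(t)=0$ far to the left.*

(i) *If $\xi$ is finitely supported, then*
$$x=\Sigma(\xi)+Ry\tag{2.4}$$
*satisfies $Ax=y$ and $\|\xi_j\|\le C\|x\|$ for every $j$.*

(ii) *If $y=Ax$ with $x$ finitely supported, then $\xi$ vanishes outside the smallest interval containing the support of $y$, and (2.4) holds.*

(iii) $Q(\xi(t))-Q(\xi(t-1))=2y(t)\Sigma(\xi(t))-\Gamma y(t)^2$.

*Proof.* Write $\hat x(z)=\sum_tx(t)z^{-t}$. In (i), we have $\hat\xi_j=\hat y/(v_j(1-\zeta_j/z))$, so (2.4) says that $\hat x=\hat y/a$. Thus $\hat\xi_j$ is $\hat x$ multiplied by $a/(v_j(1-\zeta_j/z))$, which is a Laurent polynomial. This proves (i).

In (ii), $\hat y(\zeta_j)=0$. Hence $\xi_j(t)=\zeta_j^t\hat y(\zeta_j)/v_j=0$ to the right of the support of $y$, and the same computation gives (2.4).

For (iii), expand $Q(\xi(t-1))=\sum_jv_j|\xi_j(t)-y(t)/v_j|^2$. □

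**Lemma 2.3.** *Let $\xi,\xi'\in V$ and let $s\ge m$ be an integer. Some real input $g$ carries the state from $\xi$ to $\xi'$ in $s$ steps and satisfies $\|g\|_\infty\le C|\xi'-Z^s\xi|/s$.*

*Proof.* Starting from zero, the state reached in $m$ steps is a linear function of the $m$ inputs. This map $\mathbb R^m\to V$ is invertible by Vandermonde's determinant. Choose $\lfloor s/m\rfloor$ disjoint blocks of $m$ steps, and let each contribute an equal share of $\xi'-Z^s\xi$ to the final state. The bound follows because $Z$ is an isometry. □

## 3. Upper bounds for the perturbation constant

In this section we show that a principal submatrix with a large inverse must omit many indices, and that their positions are restricted.

**Lemma 3.1.** *Let $S\subseteq[1,n]$ be nonempty and suppose that $E=n/\|(M_n)_{SS}^{-1}\|$ is sufficiently small. Then there are an input $y$, its states $\xi$, and an interval $I=(t_0,t_1]\subseteq[1-w,n+w]$ such that, with $H=I\setminus S$ and $N=|H|$,*
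$$|\xi(t_0)|<\tfrac12\le|\xi(t)|\le|\xi(t_1)|=1\quad(t\in I),\tag{3.1}$$
$$\sum_{t\in S}|y(t)|+\|y\|_2^2+\|Ry\|_2^2+\max_t|Q(\xi(t))|\le CE,\tag{3.2}$$
$$\Sigma(\xi(t))=-(Ry)(t)\quad(t\in H),\qquad NE\ge c.\tag{3.3}$$

*Proof.* Choose $x\ne0$ vanishing off $S$ such that $y=Ax$ satisfies $\|y|_S\|=(E/n)\|x\|$. Scale $x$ so that $\max_t|\xi(t)|=1$. Then (2.3) and (2.4) give $\|y\|_\infty+\|x\|_\infty\le C$. By Hölder's inequality,
$$\sum_{t\in S}|y(t)|\le n^{1-1/p}\,\frac En\,\|x\|\le CE.$$
Hence $\sum_t|x(t)y(t)|\le CE$, and (2.2) bounds $\|y\|_2^2$ and $\|Ry\|_2^2$ by $CE$. Summing Lemma 2.2(iii), with $\Sigma(\xi)=x-Ry$, completes (3.2).

Choose $t_1$ with $|\xi(t_1)|=1$, and let $t_0$ be the last earlier index with $|\xi(t_0)|<1/2$. The identity in (3.3) holds because $x$ vanishes on $H$. Since $|\xi|$ changes by at most $C|y(t)|$ at step $t$, the Cauchy–Schwarz inequality gives
$$\tfrac12\le C\sum_{t\in I}|y(t)|\le C\big(E+\sqrt{NE}\big).$$
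For small $E$ this implies $NE\ge c$. □

**Theorem 3.2.** *We have $\|M_n^{-1}\|\asymp n$. If $Q$ is positive or negative definite on $\Pi$, including the case $\Pi=\{0\}$, then also $\beta(M_n)\asymp n$.*

*Proof.* Fix a smooth function $\chi\ne0$ with compact support in $(0,1)$. For large $n$, the sequence $x(t)=\chi(t/n)\operatorname{Re}\zeta_0^t$ has $\|x\|\ge cn^{1/p}$ and $\|Ax\|_\infty\le C/n$. Therefore $\beta(M_n)\ge\|M_n^{-1}\|\ge cn$.

For $S=[1,n]$ in Lemma 3.1 we have $N\le2w$, so $E\ge c$. Thus $\|M_n^{-1}\|\le Cn$.

If $Q$ is definite on $\Pi$, compactness gives $|\xi|^2\le C(|Q(\xi)|+\Sigma(\xi)^2)$ on $V$. For any $S$ with small $E$, the set $H$ is nonempty. At a point of $H$, (3.1)–(3.3) then give $1/4\le CE$. Now apply Lemma 2.1. □

In the case (1.3),
$$Q(\xi)=v_0\big(\xi_0^2-4|\xi_1|^2/r\big),\qquad \Sigma(\xi)=\xi_0+2\operatorname{Re}\xi_1,\qquad\Gamma=(1-r)/v_0.\tag{3.4}$$
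So $Q$ is definite on $\Pi$ for $r<1$ and indefinite on $\Pi$ for $r>1$. For $r\ge1$ put
$$\phi=\arccos r^{-1/2},\qquad \Delta_k(n)=\min_{L=1,2,\dots}\Big(\frac Ln+\langle L\alpha\rangle^k\Big).$$

**Theorem 3.3.** *Assume (1.3).*

(i) *If $r>1$, then $\beta(M_n)\le Cn/\Delta_1(n)$.*

(ii) *If $r=1$, then $\beta(M_n)\le Cn/\Delta_2(n)$.*

(iii) *If $r>1$, $\alpha$ is rational, and $e^{2i\phi}$ is not a power of $\zeta$, then $\beta(M_n)\le Cn$.*

*Proof.* Take a maximizing set $S$ in Lemma 2.1, so that $E=n/\beta(M_n)$. Since $\Delta_k(n)\le2$, we may assume that $E$ is small. Apply Lemma 3.1. Then $N$ is large.

By (3.1), (3.2) and (3.4), both $|\xi_0|$ and $|\xi_1|$ are at least $c$ on $I$, and $|\xi_0|/(2|\xi_1|)=\cos\phi+O(E)$. The increments of $\xi_0$ are $O(\sqrt E)$, so its sign is constant on $I$. Replacing $y$ by $-y$ if necessary, we take it negative.

Let $\psi(t)\in(-\pi,\pi]$ be the argument of $\xi_1(t)$, and put $\varepsilon(t)=E+|(Ry)(t)|$, which is $O(\sqrt E)$. From (3.3),
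$$\cos\psi(t)=\cos\phi+O(\varepsilon(t))\qquad(t\in H).\tag{3.5}$$
For $t<t'$ in $I$, equation (2.3) gives
$$\big|\zeta^{t'-t}-e^{i(\psi(t')-\psi(t))}\big|\le C\sum_{t<s\le t'}|y(s)|.\tag{3.6}$$
If $t,t'$ are consecutive elements of $H$, the right side is $O(\sqrt E)$ by (3.2). Moreover, $NE\ge c$ implies
$$\frac{|I|}n+\sum_{t\in H}\varepsilon(t)+\sum_{t\in I}|y(t)|\le C\big(1+NE+\sqrt{NE}\big)\le CNE.\tag{3.7}$$

(i) Here $\sin\phi\neq0$, so (3.5) gives $\psi(t)=\pm\phi+O(\varepsilon(t))$ on $H$. At least $N/2$ elements of $H$ have the same sign in this formula. Let $L_i$ be the gaps between consecutive such elements. There are at least $N/4$ gaps. Since $|\zeta^L-1|\ge4\langle L\alpha\rangle$, inequalities (3.6) and (3.7) yield
$$\frac N4\Delta_1(n)\le\sum_i\Big(\frac{L_i}n+\langle L_i\alpha\rangle\Big)\le CNE.$$
Thus $E\ge c\Delta_1(n)$.

(ii) Now $\phi=0$, and (3.5) gives $\psi(t)^2\le C\varepsilon(t)$ on $H$. For consecutive $t,t'\in H$, (3.6) gives $\langle(t'-t)\alpha\rangle^2\le C(\varepsilon(t)+\varepsilon(t'))$. Summing and using (3.7), we obtain $(N-1)\Delta_2(n)\le CNE$.

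(iii) For consecutive $t,t'\in H$, the number $\zeta^{t'-t}$ is within $O(\sqrt E)$ of $1$ or of $e^{\pm2i\phi}$. The powers of $\zeta$ form a finite group that does not contain $e^{\pm2i\phi}$. Hence $\zeta^{t'-t}=1$ when $E$ is small.

Let $t_-$ and $t_+$ be the first and last elements of $H$, and let $Y$ be the sum of $y$ over $H\setminus\{t_-\}$. Then
$$\xi_j(t_+)=\xi_j(t_-)+Y/v_j+O(E).$$
Summing over $j$ and using (3.3) gives $\Gamma Y=O(\sqrt E)$. Since $\Gamma\ne0$, we get $|\xi(t_+)|=|\xi(t_-)|+O(\sqrt E)$. But (3.1) and (3.2) give $|\xi(t_-)|\le1/2+O(\sqrt E)$ and $|\xi(t_+)|\ge1-O(E)$. Therefore $E\ge c$. □

## 4. Lower bounds for the perturbation constant

We build test vectors for (2.1) from pieces that multiply the size of the state by $e$ or by $1/e$.

Fix a nonempty compact set $\mathcal T\subset V\setminus\{0\}$. Let $L\ge m$ be an integer, let $\delta>0$ be sufficiently small, and put $\ell=L/\delta$. We say that $(L,\delta)$ *has ramps* if, for each initial state in $\mathcal T$ and each sign, some input $y=\lambda+g$ leads to a state in $e^{\pm1}\mathcal T$ and has the following properties.

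- (R1) The input occupies an interval of length between $\ell$ and $C\ell$, on which $|\xi(t)|\ge c$.
- (R2) $\|g\|_\infty\le C\delta/\ell$ and $\|\lambda\|_1\le C$.
- (R3) The points in the support of $\lambda$, called *holes*, are at distance at least $L$ from each other and from the ends of the interval. At each hole,
$$\Sigma(\xi(t))+\rho_0\lambda(t)=0.\tag{4.1}$$

The constants here must be independent of $L$ and $\delta$.

**Proposition 4.1.** *Let $(L_k,\delta_k)$, $0\le k\le K$, have ramps, and put $\ell_k=L_k/\delta_k$. If $n\ge C\sum_k\ell_k$, then*
$$\frac{\ell_0^{1/p}}{\beta(M_n)}\le C\Big(e^{-K}+\sum_{k=0}^Ke^{-k}\big(\delta_k\ell_k^{1/p-1}+e^{-cL_k}\big)\Big).\tag{4.2}$$

*Proof.* Concatenate the following inputs.

1. Move from zero to $e^{-K-1}\mathcal T$ in $m$ steps by Lemma 2.3.
2. For $k=K,\dots,0$, move from $e^{-k-1}\mathcal T$ to $e^{-k}\mathcal T$ by a scaled ramp of the $k$th pair.
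3. For $k=0,\dots,K$, move from $e^{-k}\mathcal T$ to $e^{-k-1}\mathcal T$ in the same way.
4. Return to zero in $m$ steps.

Write the whole input as $y=\lambda+g$, with the first and last pieces included in $g$. It occupies an interval $W$ of length at most $n$, and $\xi$ vanishes off $W$. Let $B$ denote the quantity in the outer parentheses in (4.2). Then $\|g\|\le CB$.

Define $x$ by (2.4). By Lemma 2.2(i) and (R1), we have $Ax=y$ and $\|x\|\ge c\ell_0^{1/p}$.

Let $S$ be $W$ with the holes removed. Split $x=x'+x''$, with $x'$ supported on $S$ and $x''$ supported off $S$. By (4.1),
$$x''=(R\lambda-\rho_0\lambda)+Rg\quad\text{off }S.$$
A hole of the $k$th pair is at distance at least $L_k$ from every other point outside $S$. The exponential decay of the coefficients of $\rho$ therefore gives $\|x''\|\le CB$.

On $S$ we have $Ax'=g-Ax''$. Hence (2.1) gives $\|x'\|\le C\beta(M_n)B$. Since $\beta(M_n)\ge1/a_0$, it follows that $\|x\|\le C\beta(M_n)B$, which proves (4.2). □

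**Corollary 4.2.** *Let $0\le s<1$ and $0<d\le1$. Suppose that, for every large $X$, some pair with $\ell\asymp X$ and $\delta\asymp dX^{-s}$ has ramps. Then $\beta(M_n)\ge cn^{1+s}/d$ for all large $n$, with $c$ independent of $d$.*

*Proof.* Take $K=\lceil2\log X\rceil$, and choose the $k$th pair at scale $X/(k+1)^2$. Then $\sum_k\ell_k\le CX$, and every $L_k$ exceeds a fixed positive power of $X$ when $X$ is large. The right side of (4.2) is at most $CdX^{1/p-1-s}+O(X^{-2})$, where the first term dominates. Take $X$ to be a small constant multiple of $n$. □

We next construct ramps with equally spaced holes. Suppose that $a(-1)\ne0$ and that $Q$ takes both signs on $\Pi$. We choose a sign $\sigma$, an index set $\mathcal A$, and real numbers $\gamma_j$, opposite for conjugate zeros, such that
$$\sum_{j\in\mathcal A}\frac1{v_j(1+\gamma_j^2)}=0.\tag{4.3}$$

*Case 1: the velocities of the nonreal zeros have one sign.* Then $\zeta_0=1$ must be a zero, and $v_0$ has the opposite sign. Put $r=-\sum_{j\ne0}v_0/v_j$, in agreement with (1.3). On $\Pi$, the Cauchy–Schwarz inequality gives $|v_0|\xi_0^2\le r\sum_{j\ne0}|v_j||\xi_j|^2$. Since $Q$ takes both signs there, $r>1$. Let $\sigma=1$ and let $\mathcal A$ contain all indices. Set $\gamma_0=0$, and $\gamma_j=\pm\sqrt{r-1}$ otherwise, with the sign of $\operatorname{Im}\zeta_j$.

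*Case 2: the velocities of the nonreal zeros have both signs.* Let $\sigma=-1$ and let $\mathcal A$ index the nonreal zeros. Since $1/(1+\gamma^2)$ takes every value in $(0,1]$, equation (4.3) has a solution.

In both cases put
$$\xi_j^*=\frac1{v_j(1-i\gamma_j)}\quad(j\in\mathcal A),\qquad\xi_j^*=0\quad(j\notin\mathcal A),\qquad\mathcal T=\{\xi^*,\overline{\xi^*}\}.$$
Then $\xi^*\in\Pi$ by (4.3).

**Lemma 4.3.** *With these choices, $(L,\delta)$ has ramps if the following conditions hold.*

(a) *For some $\tau\in\{\delta,-\delta\}$, we have $|\sigma\zeta_j^L-e^{i\tau\gamma_j}|\le\delta^2$ for all $j\in\mathcal A$.*

(b) *For all $\xi,\xi'\in\mathcal T$, some integer $s\in[\ell,C\ell]$ satisfies $|Z^s\xi-\xi'|\le C\delta$.*

*Proof.* Replacing $(\tau,\gamma)$ by $(-\tau,-\gamma)$ preserves (a), (4.3) and $\mathcal T$. It therefore suffices to reach $e^{\operatorname{sgn}\tau}\xi^*$.

Put $\eta_j=\xi_j^*+b\tau$ for $j\in\mathcal A$, and $\eta_j=\tau/(2v_j)$ otherwise. Choose the real constant $b$ so that $\Sigma(\eta)+\rho_0\tau=0$. We claim that
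$$\big(1-e^{-\tau}\sigma\zeta_j^L\big)\eta_j=\tau/v_j+O(\delta^2)\quad\text{for all }j.\tag{4.4}$$
For $j\in\mathcal A$, the factor in parentheses is $\tau(1-i\gamma_j)+O(\delta^2)$. For $j\notin\mathcal A$, we have $\zeta_j=1$ and $\sigma=-1$, so it is $2+O(\delta)$. This proves (4.4).

First move from the given initial state to $\eta$, using (b) and Lemma 2.3. The input required is $O(\delta/\ell)$ at each step.

Next let $J$ be an even integer with $|J-1/\delta|\le1$, and run $J$ periods of $L$ steps. At the last step of the $k$th period, place a hole with $\lambda=(\sigma e^\tau)^k\tau$. By (4.4) and Lemma 2.3, an additional input of size $O(\delta^2/L)=O(\delta/\ell)$ during that period makes the state at its end exactly $(\sigma e^\tau)^k\eta$. Thus (4.1) holds at every hole.

After $J$ periods the state is $e^{\operatorname{sgn}\tau}\xi^*+O(\delta)$. Use (b) and Lemma 2.3 once more to reach $e^{\operatorname{sgn}\tau}\xi^*$. The size of the state changes by only $O(\delta)$ within each period and within each end segment, so (R1)–(R3) hold. □

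When $r=1$, the positions of the holes are chosen one at a time.

**Lemma 4.4.** *Assume (1.3) with $r=1$, and let $\mathcal T=\{\xi\in V:\xi_0=1,\ |\xi_1|=1/2\}$. Suppose that any $L$ consecutive powers of $\zeta$ come within angle $\sqrt\delta$ of every point of the unit circle. Then $(L,\delta)$ has ramps.*

*Proof.* Here $v_1=-2v_0$ and $\Gamma=0$. On the unit circle, $\operatorname{Re}(1-\zeta_j/z)^{-1}=1/2$ for $z\neq\zeta_j$. Hence $\operatorname{Re}\rho=\operatorname{Re}(1/a)\ge c$, and so $\rho_0>0$.

Fix $\tau=\pm\delta$. Call a state *regular of size $b$* if $\xi_0=b$ and $2|\xi_1|=(1+\tau)b$. By Lemma 2.3, we can move from any point of $\mathcal T$ to a regular state of size $1$ in $\lceil\ell\rceil$ steps, with input $O(\delta/\ell)$.

Suppose that the current state is within $O(\delta^2)$ of a regular state $\xi'$ of size $b\in[1/3,3]$. Choose $s\in[L,2L)$ such that
$$2\zeta^s\xi_1'=-(1+\tau)be^{i\psi},\qquad|\psi|\le\sqrt\delta.$$
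Use an input $g=O(\delta^2/L)$ that leads to $Z^s\xi'$ in $s$ steps. At the last step, add
$$\lambda=b\big((1+\tau)\cos\psi-1\big)/\rho_0.$$
Since $\Gamma=0$, this addition does not change $\Sigma(\xi)$, so (4.1) holds. Since $0\le1-\cos\psi\le\delta/2$, the number $\lambda$ has the sign of $\tau$, and $|\lambda|\asymp\delta$.

With $h=\lambda/v_0$, the new state satisfies
$$\xi_0=b+h,\qquad 2|\xi_1|=\big|(1+\tau)b+he^{-i\psi}\big|=(1+\tau)(b+h)+O(\delta^2).$$
It is again within $O(\delta^2)$ of a regular state, with a constant that does not depend on the preceding error.

Choose the sign of $\tau$ to make the size increase or decrease, as required. After $O(1/\delta)$ repetitions the size is $e^{\pm1}+O(\delta)$. A last segment of $\lceil\ell\rceil$ steps, with input $O(\delta/\ell)$, reaches $e^{\pm1}\mathcal T$. Properties (R1)–(R3) follow. □

**Theorem 4.5.** *Suppose that $a(-1)\neq0$, that $Q$ takes both signs on $\Pi$, and that $\pi$ and the arguments in $(0,\pi)$ of the zeros $\zeta_j$ are linearly independent over $\mathbb Q$. Then $\beta(M_n)/n\to\infty$.*

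*Proof.* Fix a small $\delta$. By Kronecker's theorem, rotation by these arguments is minimal on the corresponding torus, so the visits to any nonempty open set have bounded gaps. Hence the integers $L$ satisfying Lemma 4.3(a) have bounded gaps.

The two points of $\mathcal T$ differ only in the phases of the coordinates belonging to nonreal zeros. So, once $\ell$ is large, condition (b) holds with $s\in[\ell,2\ell]$ and error at most $\delta$.

Corollary 4.2, with exponent zero and $d=\delta$, gives $\liminf\beta(M_n)/n\ge c/\delta$. Let $\delta\to0$. □

## 5. Growth rates and Newton-type methods

We now combine the bounds of the last two sections.

**Theorem 5.1.** *Suppose that Assumption A and (1.3) hold.*

(i) *If $r<1$, then $\beta(M_n)\asymp n$.*

(ii) *Suppose that $\langle L\alpha\rangle\ge cL^{1-\nu}$ for some $\nu\ge2$ and all integers $L\ge1$. Then*
$$cn^{1+1/\nu}\le\beta(M_n)\le Cn^{2-1/\nu}\qquad\text{if }r>1,$$
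$$cn^{1+2/(\nu+1)}\le\beta(M_n)\le Cn^{2-1/(2\nu-1)}\qquad\text{if }r=1.$$
*In particular, (1.4) holds for badly approximable $\alpha$. It holds up to factors $n^{o(1)}$ whenever $\mu(\alpha)=2$.*

(iii) *If $r>1$ and $\alpha$ is irrational, then (1.5) holds, with $1/\infty=0$.*

(iv) *If $r>1$ and $\alpha$ is rational, then $\beta(M_n)\asymp n^2$ when $e^{2i\phi}$ is a power of $\zeta$, and $\beta(M_n)\asymp n$ otherwise.*

*Proof.* Part (i) follows from Theorem 3.2 and (3.4).

For the next two parts we use the following fact. If $r>1$ and $\langle L\alpha\rangle$ is positive and small, then
$$(L,\delta)\ \text{ has ramps for }\ \delta=2\pi\langle L\alpha\rangle/\sqrt{r-1}.\tag{5.1}$$
Indeed, Lemma 4.3(a) holds without error. As $k$ runs from $\lceil1/\delta\rceil$ to $C/\delta$, the point $\zeta^{kL}$ goes around the circle in steps of size $O(\delta)$. This gives condition (b).

(ii) Considering separately the $L$ above and below $n^{1/(k(\nu-1)+1)}$, we find
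$$\Delta_k(n)\ge cn^{-1+1/(k(\nu-1)+1)}.$$
Theorem 3.3 now gives the upper bounds.

Let $Y$ be a large integer. By Dirichlet's theorem there are coprime integers $h,h'$ with $1\le h\le Y$ and $|h\alpha-h'|\le1/Y$. The hypothesis forces $h\ge cY^{1/(\nu-1)}$. Modulo one, any $h$ consecutive multiples of $\alpha$ lie within $1/h$ of $h$ equally spaced points, one near each. Hence any $Y$ consecutive multiples meet every arc of length $\epsilon_Y=CY^{-1/(\nu-1)}$.

If $r>1$, choose $L\in[Y,2Y)$ with $\epsilon_Y\le\langle L\alpha\rangle\le2\epsilon_Y$. The pair (5.1) has $\ell\asymp Y^{\nu/(\nu-1)}$ and $\delta\asymp\ell^{-1/\nu}$.

If $r=1$, apply Lemma 4.4 with $L=Y$ and $\delta=(2\pi\epsilon_Y)^2$. Then $\ell\asymp Y^{(\nu+1)/(\nu-1)}$ and $\delta\asymp\ell^{-2/(\nu+1)}$.

Corollary 4.2 gives both lower bounds. For the last two assertions of (ii), take $\nu=2$ or let $\nu$ decrease to $2$.

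(iii) Part (ii) applies to every $\nu>\mu(\alpha)$, so the upper limit is at most $2-1/\mu(\alpha)$. If $\mu(\alpha)=\infty$, use Theorem 3.3(i) with $\Delta_1(n)\ge1/n$ instead.

For the reverse inequality, fix $1<\nu<\mu(\alpha)$. There are arbitrarily large $h$ with $\langle h\alpha\rangle\le h^{1-\nu}$. Let $k$ be the largest integer with $k^\nu\langle h\alpha\rangle\le h^{1-\nu}$, and put $L=kh$. For large $h$,
$$2^{-\nu}L^{1-\nu}\le k\langle h\alpha\rangle=\langle L\alpha\rangle\le L^{1-\nu}.$$
The pair (5.1) thus has $\ell\asymp L^\nu$ and $\delta\asymp\ell^{1/\nu-1}$.

Use this pair at every level in Proposition 4.1, with $K=\lceil2\log\ell\rceil$. We obtain $\beta(M_n)\ge c\ell^{2-1/\nu}$ for $n=\lceil C\ell\log\ell\rceil$. Let $h\to\infty$, and then let $\nu$ increase to $\mu(\alpha)$.

(iv) By Theorems 3.2 and 3.3, it remains only to prove $\beta(M_n)\ge cn^2$ when $\zeta^k=e^{-2i\phi}$ for some $k$. Let $h\ge3$ be the order of $\zeta$, and put
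$$u(t)=1-\sqrt r\cos(2\pi\alpha t+\phi),\qquad f(t)=\sum_jja_ju(t+j)=v_0-v_1\sqrt r\cos(2\pi\alpha t+\phi).$$
Then $Au=0$, and $u$ vanishes on the two distinct residue classes $0$ and $k$ modulo $h$. Let $S$ be the union of the other classes. Let $A_S$ be the compression of $A$ to the $h$-periodic sequences that vanish off $S$.

If $A_S^Tz=0$, then $z^TAz=0$ over one period. By Assumption A, $z$ is a combination of $1$, $\zeta^t$ and $\bar\zeta^t$. It vanishes on two classes, so it is a multiple of $u$. The mean of $uf$ is $v_0+rv_1/2=0$. Therefore $f|_S$ lies in the range of $A_S$, and some periodic $u'$ vanishing off $S$ satisfies $Au'=-f$ on $S$.

With $\chi$ as in Theorem 3.2, set
$$x(t)=\chi(t/n)u(t)+n^{-1}\chi'(t/n)u'(t).$$
Taylor's formula gives $Ax=O(n^{-2})$ on $S$, while $\|x\|\ge cn^{1/p}$ for large $n$. Apply (2.1) to $S\cap[1,n]$. □

**Example 5.1.** Let $\theta=2\pi\alpha\in(0,\pi)$, and consider the seven-diagonal matrices with symbol
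$$a(e^{i\omega})=(1-\cos\omega)(\cos\omega-\cos\theta)^2+i\sin\omega\,(\cos\omega-\cos\theta).$$
Here $|a|^2=(\operatorname{Re}a)(\operatorname{Re}a+1+\cos\omega)\le10\operatorname{Re}a$. The velocities are $v_0=1-\cos\theta$ and $v_1=-\sin^2\theta$. Thus Assumption A and (1.3) hold, with $r=1/\cos^2(\theta/2)>1$ and $e^{2i\phi}=\zeta$.

For every $\alpha$, the two sides of (1.2) have orders $n$ and $n^2$. Theorem 5.1 locates the constant between them.

- For rational $\alpha$, we have $\beta(M_n)\asymp n^2$.
- For $\alpha=\sqrt2-1$, we have $\beta(M_n)\asymp n^{3/2}$.
- As $\alpha$ ranges over the irrationals, the exponent (1.5) takes every value in $[3/2,2]$.

Intermediate growth also occurs with rational entries. If $\cos\theta=1/3$, then $\zeta$ is algebraic and is not a root of unity. For such a number, Baker's theorem [2, Chapter 3] gives $|\zeta^L-1|\ge cL^{-C}$ for all $L\ge1$. By Theorem 5.1(ii), $cn^{1+\epsilon}\le\beta(M_n)\le Cn^{2-\epsilon}$ for some $\epsilon>0$.

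Newton-type methods for $\min(x,Mx+q)=0$ solve linear systems with matrices $J_d=I-D+DM$. Their worst-case condition number $K(M)=\max_d\|J_d\|\|J_d^{-1}\|$ was considered in [6], and $\max_d\|J_d^{-1}\|$ is the error bound constant of [5].

**Proposition 5.2.** *Under Assumption A, with $M=M_n$, both $K(M_n)$ and $\max_d\|J_d^{-1}\|$ have the same order as $\beta(M_n)$.*

*Proof.* The identity $J_d^{-1}=I+J_d^{-1}D(I-M_n)$ and the bound $\|M_n\|\le\sum_k|a_k|$ give
$$\beta(M_n)\le\max_d\|J_d^{-1}\|\le1+C\beta(M_n).$$
The diagonal entries of $J_d$ are at least $\min(1,a_0)>0$, so $\|J_d\|\asymp1$ uniformly in $d$. □

## 6. Final remark

For M-matrices, and for symmetric positive definite matrices in the 2-norm, the ordinary condition number describes the sensitivity of the LCP [6]. Example 5.1 shows that, without symmetry, neither side of (1.2) need have the correct order, even for a fixed seven-point stencil. The correct exponent can be fractional, and it can depend on how well a frequency of the symbol is approximated by rationals.

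Some cases remain open. When $r=1$, we have determined the exponent only for $\mu(\alpha)=2$. With more than three zeros, Theorem 4.5 gives superlinear growth without a rate. Multiple zeros and multidimensional stencils are not covered by Assumption A.
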